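# The null distribution of the likelihood ratio for mixtures of multi-state Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting null distribution of the log-likelihood ratio statistic is obtained for testing one continuous-time Markov chain against a mixture of two chains moving at different speeds, with no restriction on rates or weights. For a class of absorbing chains with $d$ transient states, which includes standard credit rating models, the statistic centred by $(d-1)\log\log n$ has a Gumbel limit. Its location is an explicit function of the jump probabilities alone, and is the same for simple and composite null hypotheses. The limit is generated by a Poisson process of small clusters of very short paths, and not by a Gaussian score process. The parametric bootstrap is shown to be consistent, and a finite-sample bound is used to re-examine a test on bond ratings.

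*Keywords:* Markov chain, mixture model, likelihood ratio, Poisson approximation.

## 1. Introduction

Individuals who move among a common set of states need not move at a common speed. Frydman (2005) modelled this by a mixture of Markov chains which share their jump probabilities and differ in their holding rates. For the rating histories of 848 bond issuers she obtained a log-likelihood ratio test (LRT) statistic of 276.96, which she referred to a chi-squared distribution. The model was developed further by Frydman and Schuermann (2008) and Frydman and Surya (2021).

Fitzpatrick and Stewart (2021), building on Fukumizu (2003) and Fitzpatrick (2016), proved that this statistic diverges under the null hypothesis. With one transient and one absorbing state they found a Gumbel limit after centring by $\log\log n$. They left the multi-state problem open, suggesting that the rate might be much faster and would reflect a Gaussian process of higher dimension. They also reported a bootstrap p-value of 0.528, which would reverse Frydman's conclusion.

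Gaussian approximation is the established route to such limits. The divergence discovered by Hartigan (1985) was analysed in this way by Bickel and Chernoff (1993) and Liu and Shao (2004); see also Liu et al. (2003) for gamma mixtures and Azaïs et al. (2006) for local power. The closest non-Gaussian result we know is that of Battey et al. (2024). They treat two fully specified components with a heavy-tailed density ratio, where the largest observation controls the statistic on the rare event that it is positive.

We determine the rate and the limit law for multi-state chains, and the mechanism turns out to be different from the two-state one. Consider a path which visits each state $j$ exactly $\nu_j$ times, stays about $e^{-u_j}$ each time, and is then absorbed. It has null probability about $e^{-u\cdot\nu}$, so it is on the verge of appearing in the sample when $u\cdot\nu\approx\log n$. This hyperplane offers about $(\log n)^{d-1}$ distinguishable locations. If the chain has cycles, a component fitted to such a path also gives a fixed share of its mass to longer paths, which never appear. Its weight must therefore be of order $1/n$, and it can explain only a bounded number of observations. Most of the work lies in showing that no other component does as well.

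Section 2 states the results. Section 3 eliminates most of the parameter space and Section 4 derives the limit. Section 5 returns to Frydman's test, and Section 6 has concluding remarks.

## 2. Formulation and main results

### 2.1 The model and the two statistics

The chain has transient states $1,\dots,d$ and at least one absorbing state, and is observed on $[0,T]$. Its density $f(\cdot;\alpha,\beta,\gamma)$ depends on an initial law $\alpha$ on $\{1,\dots,d\}$, holding rates $\beta\in(0,\infty)^d$, and a jump matrix $\gamma$ with zero diagonal. The paths $X_1,\dots,X_n$ are independent with parameters $(\alpha_0,\beta_0,\gamma_0)$, where every $\alpha_{0z}>0$. The alternative is
$$(1-p)f(\cdot;\alpha',\beta',\gamma)+pf(\cdot;\alpha,\beta,\gamma).$$
Let $\Lambda_n^c$ be the difference between the maximised two-component and one-component log-likelihoods. Let $\Lambda_n^s$ be the version in which the null density and the first component are fixed at the truth.

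For a path with initial state $z$, let $N_j$ be the number of exits from $j$, and let $S_j$ be $\beta_{0j}$ times the time spent there. We write $|\cdot|$ for the $\ell_1$ norm, so that $|S|\le B:=T\max_j\beta_{0j}$. Given $z$, the rates $\beta_j=\beta_{0j}e^{u_j}$ have density ratio
$$r_u=\exp\Big\{u\cdot N-\sum_j(e^{u_j}-1)S_j\Big\}.\tag{1}$$
For $\theta=(v,s,u)\in\mathbb R^d\times[0,1]^d\times\mathbb R^d$ put
$$g_\theta=(1-s_z)r_v+s_zr_u,\qquad \ell(\theta)=\sum_{i=1}^n\log g_\theta(X_i).\tag{2}$$
When $\gamma=\gamma_0$, the mixture has density ratio $(a_z/\alpha_{0z})g_\theta$, where $a=(1-p)\alpha'+p\alpha$ and $s_z=p\alpha_z/a_z$. In particular $p=\sum_za_zs_z$. In the composite problem, the factors involving $a$ and $\gamma$ have the same maxima under both hypotheses. Hence
$$\Lambda_n^c=\sup_\theta\ell(\theta)-\sup_v\ell(v,0,0).\tag{3}$$

### 2.2 The limiting distribution

**Definition (Richly cyclic chain).** The chain is *richly cyclic* if $d\ge5$, the transient states communicate, and for any two of them the transition graph has a directed cycle avoiding both.

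This holds for $d\ge5$ if all transitions are possible. It also holds for any rating scale with at least six grades in which moves between neighbouring grades are possible in both directions, since there are then three disjoint cycles.

Let $V$ be the vector of visit counts of the jump chain up to absorption, and let $P_z$ be its law from state $z$. For $\omega\in(0,\infty)^d$ define
$$Q_z(\omega,\nu)=P_z(\omega\cdot V\ge\omega\cdot\nu),\qquad q_z(\omega,\nu)=\frac{P_z(V=\nu)}{Q_z(\omega,\nu)}.$$
Let $\kappa(m)=m^me^{-m}/m!$, with $\kappa(0)=1$. Let $\mathbb S=\{\omega>0:|\omega|=1\}$, with measure $d\omega=d\omega_1\cdots d\omega_{d-1}$. Set
$$K(\gamma_0)=\sum_{\nu\ge\mathbf 1}\sum_{\mathbf k\ne0}k^{d-1}\prod_{j=1}^d\nu_j\kappa(k\nu_j)\int_{\mathbb S}\frac{\prod_z\kappa(k_z)q_z(\omega,\nu)^{k_z}}{(\omega\cdot\nu)^d}\,d\omega.\tag{4}$$
Here $\nu$ and $\mathbf k$ range over $\mathbb N_0^d$, vector inequalities are coordinatewise, and $k=|\mathbf k|$.

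**Theorem 1.** *If the null chain is richly cyclic, then $0<K(\gamma_0)<\infty$. For both $\Lambda_n=\Lambda_n^s$ and $\Lambda_n=\Lambda_n^c$, and every real $y$,*
$$\mathbb P\{\Lambda_n-(d-1)\log\log n\le y\}\longrightarrow\exp\{-K(\gamma_0)e^{-y}\}.$$

The next result locates the maximum. Write $\Lambda_n[a,b]$ for the statistic with $p$ restricted to $[a,b]$.

**Theorem 2.** *Under the same assumption:*

*(a) $\Lambda_n-\Lambda_n[0,a_n/n]\to0$ in probability whenever $a_n\to\infty$.*

*(b) There is $c>0$ such that, for every $0<b<1$,*
$$\mathbb P\{\Lambda_n[n^{-b},1-n^{-b}]\le(d-1-c)\log\log n\}\to1.$$

**Corollary.** *Under the same assumption, the test based on $\Lambda_n^c$ has asymptotically exact level if it is calibrated either by Theorem 1 with $K(\hat\gamma)$ or by the parametric bootstrap from the one-component fit.*

## 3. Parameter values which do not contribute

Put $L=\log n$. Constants $c,C>0$ may change from line to line. In exponents such as $L^{C\epsilon}$, the constant depends only on $d$. "With high probability" means with probability tending to one.

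The symbols $\mathbb P,\mathbb E$ refer to the sample under the null hypothesis. The symbols $\mathbb P_u,\mathbb E_u$ refer to a single path with parameter $u$ and a fixed initial state $z$, which we usually suppress.

### 3.1 A truncated second moment

Let $\phi(y)=\min(y,y^2)$, and define
$$H_z(s,u)=n\mathbb E_0\phi(sr_u)=ns\,\mathbb E_u\min(1,sr_u),\qquad \mathcal D(\theta)=n|v|^2+\sum_zH_z(s_z,u).$$
From the definition and the bound $\mathbb P_u(r_u<1/2)\le1/2$,
$$aH(s,u)\le H(as,u)\le a^2H(s,u)\quad(a\ge1),\qquad ns^2/4\le H(s,u)\le ns\quad(s\le1).\tag{5}$$

Construct all the laws $\mathbb P_u$ from one jump chain $Z_0,Z_1,\dots$ and independent standard exponentials $E_0,E_1,\dots$, with sojourn $i$ lasting $E_i/\beta_{Z_i}$. For $m\le|V|$, let $t_m$ be the duration of the first $m$ sojourns and $N(m)$ their visit counts. Put
$$G_m=u\cdot N(m)-\sum_{i<m}E_i,\qquad G=\max_{m\le|N|}G_m,\qquad Y_j=e^{u_j}S_j.$$
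Then $G$ is nondecreasing in each $u_j$ and nonincreasing in each $E_i$, and
$$G_{|N|}-E_{|N|}\le\log r_u\le G_{|N|}+B.\tag{6}$$

The variable $|V|$ has a geometric tail, and $N_j$ is stochastically dominated by a Poisson variable with mean $Be^{u_j}$. So, for a suitable $C_0$, the event
$$\mathcal T_u=\Big\{|V|+\sum_{i\le|V|}E_i+\sum_ju_j^-N_j\le C_0L\Big\}$$
has probability at least $1-n^{-10}$ for all $u$. On this event,
$$G_m\ge u_j^+N_j(m)-C_0L\qquad\text{for all }j\text{ and }m\le|N|.\tag{7}$$

We also use *compression by* $a\in(0,1)$, which multiplies the first $m_0=\lceil C_0L\rceil$ exponentials by $a$. The image of an event has at least $a^{m_0}$ times its probability. For $m\le m_0$, compression multiplies $t_m$ by $a$ and does not decrease $G_m$.

**Lemma 1.** *(a) $H(s,u)\asymp ns\,\mathbb E_u\min(1,se^G)$. In particular, $H(s,u)\le CH(s,u')$ if $u\le u'$.*

*(b) For fixed $k$, $s\ge1/n$ and $u_j\le7L$,*
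$$n\mathbb E_0[\phi(sr_u)(N_j+Y_j)^k]\le C\{L/\max(1,u_j)\}^k\{H(s,u)+1\}.$$

*Proof.* (a) The upper bound follows from (6). For the lower bound, stop at the first $t_m\le T$ with $G_m\ge y$. The density ratio of the rest of the path is at least $1/2$ with conditional probability at least $1/2$. Thus $\mathbb P_u(r_u\ge e^y/2)\ge\mathbb P_u(G\ge y)/2$, and we integrate over $y$.

(b) Let $m=\lceil(C_0+1)L/\max(1,u_j)\rceil$. On $\mathcal T_u$, the event $N_j\ge m$ is impossible if $u_j\le1$, and otherwise implies $G\ge L$. Hence $ns\,\mathbb P_u(N_j\ge m)\le CH+1$.

Let $Y'$ be the sum of the $E_i$ over the first $m$ visits of the jump chain to $j$. Then
$$N_j+Y_j\le m+Y'+1\{N_j\ge m\}Y'',$$
where $Y''$ accounts for later visits and has bounded moments given $N_j\ge m$. Given the jump chain, $Y'$ increases and $G$ decreases in the $E_i$. Harris's inequality, that oppositely monotone functions of independent variables are negatively correlated, gives
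$$\mathbb E_u[\min(1,se^G)Y'^k]\le Cm^k\,\mathbb E_u\min(1,se^G).$$
Now apply (6) and (a). ∎

### 3.2 Covering the parameter space

The next lemma is an anisotropic form of the bounds of Dudley (1974) and Bárány and Larman (1988). Its proof pairs Macbeath regions with polar bodies, an idea used by Arya et al. (2019), and ends with Minty's change of variables. We write $3\Pi$ for the threefold dilate of $\Pi$ about its centre.

**Lemma 2.** *Let $F$ be convex on $[-3,3]^d$, with oscillation at most $M_j\ge1$ on every line parallel to axis $j$. Then $[-1,1]^d$ is covered by $C\prod_jM_j^{1/2}$ parallelepipeds $\Pi$ such that $3\Pi\subset[-3,3]^d$ and $F$ is within 1 of an affine function on $3\Pi$.*

*Proof.* For $u\in[-1,1]^d$, let $F_u\ge0$ be $F$ minus a supporting affine function at $u$, whose gradient we call $y_u$. Define the convex bodies
$$B_u=\{w\in[-1,1]^d:F_u(u+w)+F_u(u-w)\le1\},\qquad C_u=\{w\in[-1,1]^d:F_u(u+w)\le1\}.$$
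Let $a=1/(51d)$. Suppose that $p=u+aw=u'+aw'$ with $w\in B_u$ and $w'\in B_{u'}$. Then
$$u'\pm\frac w4=\frac1{1+a}\Big(p\pm\frac{1+a}4w\Big)+\frac a{1+a}(u'-w').$$
The second difference of $F$ at $p$ with increment $(1+a)w/4$ is at most 2, because all three points lie in $u+B_u$. Also $F_{u'}(p)\le1$ and $F_{u'}(u'-w')\le1$. Convexity gives $F_{u'}(u'+w/4)+F_{u'}(u'-w/4)\le4$. Hence $w/16\in B_{u'}$ and $u\in u'+17aB_{u'}$.

Choose a maximal disjoint family of sets $u+aB_u$. The corresponding sets $u+17aB_u$ cover $[-1,1]^d$. By John's theorem, each lies in a parallelepiped $\Pi$ centred at $u$ with $3\Pi\subset u+B_u$.

It remains to count them. Since $\frac12(C_u\cap-C_u)\subset B_u$ and $(C_u\cap-C_u)^\circ\subset C_u^\circ-C_u^\circ$, John's theorem and the Rogers–Shephard inequality give $\operatorname{vol}(B_u)\operatorname{vol}(C_u^\circ)\ge c$. If $y\in C_u^\circ$, then $y\cdot w\le4+F_u(u+w)$ throughout the domain. Consequently the sets $(u+aB_u)\times(y_u+C_u^\circ)$ are disjoint subsets, each of volume at least $c$, of
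$$\mathcal W=\{(p,y):p\in[-2,2]^d,\ F(p')\ge F(p)+y\cdot(p'-p)-6\text{ for all }p'\}.$$
On $\mathcal W$ we have $|y_j|\le M_j+6$, and any two points satisfy $(p-p')\cdot(y-y')\ge-12$.

Replace $y_j$ by $y_j+M_jp_j$, which preserves volume. The new coordinate lies in a box of volume $C\prod M_j$. Two points sharing it satisfy $\sum M_j(p_j-p_j')^2\le12$. Therefore $\operatorname{vol}(\mathcal W)\le C\prod M_j^{1/2}$. ∎

Call the intervals $[k,k+1]$, $k\ge-1$, *short* and the intervals $[-2^{k+1},-2^k]$, $k\ge0$, *long*, where $k$ is an integer. A tripled long interval lies in $(-\infty,0]$. A *box* is a product of short and long intervals.

A *block* is a product of intervals, each of which is long, or $[-1,1]$, or $[2^k,2^{k+1}]$ with $k\ge0$. Put $U_j=2^k$ in the last case and $U_j=1$ otherwise, and let
$$M_j=L/U_j.$$
Only the $O((\log L)^d)$ blocks meeting $[-3L,3L]^d$ are needed, so $M_j\ge1/3$.

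For a *level* $1\le h\le CL$, define $\Psi_z(u)$ by $H_z(e^{-\Psi_z(u)},u)=h$. By (5), $h/n\le e^{-\Psi_z}\le2\sqrt{h/n}$.

**Definition (Patch).** Take a parallelepiped $\Pi$, with $3\Pi$ inside a tripled box, and affine functions $A_z$. Suppose that $\Psi_z-C\le A_z\le\Psi_z$ on $3\Pi$, and that every edge $w$ of $\Pi$ satisfies $\sum_{j\text{ short}}M_jw_j^2\le C$. The associated *patch* consists of the parameters with
$$u\in\Pi,\qquad \max_j|v_j|\le\sqrt{h/n},\qquad s_z=\sigma_z^\lambda e^{-A_z(u)},\quad\sigma\in[0,1]^d.$$
Here $\lambda$ is a large fixed integer. Affine coordinates for $u$ and $v$, together with $\sigma$, give coordinates $\vartheta\in[0,1]^{3d}$.

A patch contains every $\theta$ with $u\in\Pi$ and $\mathcal D(\theta)\le h$, and $\mathcal D\le Ch$ throughout it.

**Lemma 3.** *The parameters with $u$ in a given box and $\mathcal D\le h$ are covered by $C\prod M_j^{1/2}$ patches. For a block, the number needed is therefore at most*
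$$\mathsf N=CL^d\prod_jM_j^{-1/2}.\tag{8}$$

*Proof.* Work in the tripled box. By Lemma 1(b), at least half of $H(e^{-\Psi(u)},u)$ comes from paths with $N_j+Y_j\le CM_j$ for all $j$. On these paths, changing a short coordinate $j$ changes $\log r_u$ by at most $CM_j$. So $\Psi$ oscillates by at most $CM_j$ in that direction. The same holds for long coordinates, since $0\le\Psi\le L$.

Let $\chi(u)=C_1\sum_{j\text{ short}}M_j(u_j-\bar u_j)^2$, where $\bar u$ is the centre of the box and $C_1$ is large. For a convex combination $u=\sum_{i=0}^db_iu^i$, formula (1) gives, on the same paths,
$$\log r_u\le\sum_ib_i\log r_{u^i}+\sum_ib_i\chi(u^i)-\chi(u)+C.$$
Put $F=\Psi+\chi$ and $\Delta=F(u)-\sum b_iF(u^i)$. Then
$$e^{\Delta-C}e^{-\Psi(u)}r_u\le\max_ie^{-\Psi(u^i)}r_{u^i}.$$
If $\Delta\ge C$, applying $\phi$ and integrating gives $e^{\Delta-C}h/2\le(d+1)h$. So $\Delta$ is bounded above. By Carathéodory's theorem, $\Psi_z+\chi$ is within $C$ of its convex envelope $\bar F_z$.

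Rescale the box and apply Lemma 2 to $\chi+\sum_z\bar F_z$. On each $3\Pi$, every convex summand has bounded second differences about the centre, and is thus within $C$ of an affine function. This gives both conditions in the definition of a patch. Finally, a block contains at most $C\prod U_j$ boxes. ∎

For a distinguished state $*$, let $r_u^\circ=r_u1\{S_*=0\}$. Define the density ratio
$$g_\theta^\circ=(1-s_z\mathbb E_0r_u^\circ)r_v+s_zr_u^\circ,$$
with log-likelihood $\ell^\circ$. It does not depend on $u_*$. The next proof follows the moment method of Ibragimov and Has'minskii (1981).

**Lemma 4.** *Fix $0<\eta<1$ and $\lambda\ge20d/\eta$. On a given patch, except with probability $O(L^{-10d})$, each of $\ell$, $\ell^\circ$ and $\mathcal D$ changes by at most 1 when $\vartheta$ moves by at most $L^{-\eta}h^{-2}$.*

*Proof.* Let $\partial$ be a partial derivative in $\vartheta$, and put $\zeta=\partial\log(sr_u)$. We claim that
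$$n\mathbb E_0[\phi(sr_u)|\zeta|^k]\le Ch,\qquad1\le k\le\lambda.\tag{9}$$
For a $v$ coordinate, $\zeta=0$. For the coordinate $\sigma_z$, we have $\zeta=\lambda/\sigma_z$ and $H\le C\sigma_z^\lambda h$.

For the coordinate along an edge $w$, it suffices to take $\sigma_z=1$. Put $\psi(u)=e^{-A(u)}r_u$ and $\Xi=1+\sum_jY_j/M_j$. By (1) and the edge condition,
$$\log\psi(u\pm w)\ge\log\psi(u)\pm\zeta-C\Xi.$$
Long coordinates contribute a bounded remainder here, because $u_j\pm w_j\le0$. Hence
$$\phi(\psi(u))e^{|\zeta|-C\Xi}\le\phi(\psi(u))+\phi(\psi(u+w))+\phi(\psi(u-w)).$$
The right side has mean at most $Ch/n$. With Lemma 1(b), this proves (9). It also follows that $|\partial\mathcal D|\le Ch$.

Paths with $|N|>n^{1/4}$ contribute $O(e^{-n^c})$ to the expectations below, by the geometric tail of $|V|$. On the other paths $r_v=1+o(1)$, so
$$|\partial\log g|\le|\zeta_0|+C\min(1,sr_u)|\zeta|,\qquad\text{where }\zeta_0=\partial\log\{(1-s)r_v\}.$$
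Splitting at $sr_u=1$ and using (9) gives $|\partial s|=|\mathbb E_0sr_u\zeta|\le C\sqrt{h/n}$. Thus $|\zeta_0|\le C\sqrt{h/n}\,(1+|N|)$, and $n\mathbb E_0|\partial\log g|^k\le Ch$ for $2\le k\le\lambda$.

Next, $\mathbb E_0\partial g=0$ and $|g-1|\le|(1-s)r_v-1|+sr_u$. Using Cauchy–Schwarz, (9) and $s\le C\sqrt{h/n}$, we obtain
$$n|\mathbb E_0\partial\log g|=n|\mathbb E_0(g-1)\partial\log g|\le Ch.$$
Rosenthal's inequality yields $\mathbb E|\partial\ell|^\lambda\le Ch^\lambda$. By Morrey's inequality, the Hölder-$\frac12$ constant of $\ell$ on $[0,1]^{3d}$ obeys the same moment bound. The exceptional probability is therefore $O(L^{-\eta\lambda/2})$.

The argument applies to $\ell^\circ$ as well, since $sr_u^\circ\le sr_u$ and both have logarithmic derivative $\zeta$ where $r_u^\circ>0$. ∎

We use fewer than $L^{2d}$ patches, so all the exceptional events may be discarded. An inequality for $\ell$ or $\ell^\circ$ at one point then persists, with a loss of 1, on a set of $\vartheta$-measure at least $c(L^\eta h^2)^{-3d}$. Markov's inequality and Fubini's theorem give, for example,
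$$\mathbb P\Big(\sup_{\rm patch}\ell>x\Big)\le C(L^\eta h^2)^{3d}\int\mathbb P\{\ell(\vartheta)>x-1\}\,d\vartheta\le C(L^\eta h^2)^{3d}e^{-x}.\tag{10}$$
The last step uses $\mathbb Ee^\ell=1$, and is equally valid for $\ell^\circ$.

### 3.3 Localisation

With high probability, every completed sojourn contributes at least $n^{-3}$ to $S$. Then each $r_u(X_i)$ is nonincreasing in $u_j$ for $u_j\ge3L$. Raising $u_j$ to $-3L$ lowers $\log r_u$ by at most $Bn^{-3}$. At a cost of $o(1)$, we therefore restrict $u$ and $v$ to $[-3L,3L]^d$. We label the components so that $|v|\le|u|$.

**Lemma 5.** *There is $\delta>0$ such that $\sup_{|u|\le\delta}\ell=O_p(1)$. For fixed $\eta$, with high probability, every $\theta$ with $|u|>\delta$ and $\ell(\theta)\ge0$ has $\mathcal D(\theta)\le L^\eta$.*

*Proof.* Consider the paths from $z$ which follow one fixed route through all transient states to absorption. There $N\ge\mathbf 1$ is constant and $S$ fills an open set. On this set the functions $r_u$, $u\in\mathbb R^d$, together with the first and second partial derivatives of $r_u$ at zero, are linearly independent. Moreover $r_u\to0$ there as $|u|\to\infty$.

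*The local part.* We argue as in Gassiat (2002), for each initial state separately. Let
$$m_1=(1-s)v+su,\qquad m_2=(1-s)vv^\top+suu^\top,\qquad b=|m_1|+\operatorname{tr}m_2.$$
The second-order Taylor expansion of $g-1$ is linear in $(m_1,m_2)$, with remainder at most $C\delta be^{C|N|}$. For small $\delta$, linear independence and the law of large numbers give $\sum_i|g(X_i)-1|\ge cnb$, uniformly, with high probability. Hence $\sum_i\phi(|g(X_i)-1|)\ge cnb^2$.

All derivatives of $r_u$ have mean zero and locally bounded variance. Sobolev's inequality and Taylor's theorem therefore give $\sum_i\{g(X_i)-1\}=bO_p(\sqrt n)$ uniformly. Since $\log g\le g-1-c\phi(|g-1|)$, the first assertion follows.

*Hellinger distance.* Let $\mathrm{He}^2(\theta)=\mathbb E\{\sqrt{g_\theta(X_1)}-1\}^2$. If $\mathrm{He}\to0$ along a sequence, then $v\to0$, by passing to subsequential limits and using linear independence.

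For $|u|\ge\delta/2$ and small $v$, we also have $\mathbb E_0|g-1|\ge c(s+|v|)$. Otherwise, dividing $g-1$ by $s+|v|$ and applying Fatou's lemma would give a nontrivial relation $a\cdot(N-S)+a'(r-1)=0$ on the above set. Here $r$ would be zero or $r_u$ with $u\ne0$, which is impossible. Since $sr_u\le|g-1|+|(1-s)r_v-1|$, it follows that
$$\mathcal D(\theta)\le Cn\,\mathrm{He}^2(\theta)\qquad(|u|\ge\delta/2,\ v\text{ small}).\tag{11}$$

*A crude bound.* We use brackets as in Wong and Shen (1995). On a cube of side $1/n$ with lower corner $(v,s,u)$, every $g$ is at most
$$\bar g=e^{|N|/n}\{(1-s)r_v+(s+1/n)r_u\},$$
which has mean at most $1+C/n$. Markov's inequality for $\prod_i\bar g(X_i)^{1/2}$ shows that $\ell\ge0$ somewhere in the cube with probability at most $C\exp\{-n\mathrm{He}^2(\theta)/4\}$, for any $\theta$ in the cube. There are polynomially many cubes. So, with high probability, $\ell\ge0$ and $|u|>\delta$ imply $\mathcal D\le CL$.

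*The refinement.* Use patches of level $CL$. Suppose a point has $\ell\ge0$, $|u|>\delta$ and $\mathcal D>L^\eta$. By Lemma 4, a set of $\vartheta$-measure at least $L^{-C}$ has $\ell\ge-1$, $|u|\ge\delta/2$ and $\mathcal D\ge L^\eta/2$. At any fixed point with the last two properties, (11) gives $\mathbb P(\ell\ge-1)\le2e^{-cL^\eta}$. Integrate as in (10) and sum over the patches. ∎

### 3.4 The effect of a fast cycle

The count (8) can be as large as $L^d$. A cycle allows us to recover up to one factor of $L$.

In a given block, call $j$ *slow* if $U_j\le(\log L)^2$. Call it a *loop state* if it lies on a cycle containing no slow state.

**Lemma 6.** *Let $*$ be a loop state and let $u$ lie in a tripled box of the block. Put $u^k=u+ke_*$, where $e_*$ is the unit vector. Let $D\le c_0U_*/M_*$ be a positive integer, with $c_0$ small.*

*(a) $|\Psi(u^k)-\Psi(u)|\le C$ for $0\le k\le D$.*

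*(b) Let $f_k=sr_{u^k}1\{S_*>0,\ sr_{u^k}\le e^h\}$. If $H(s,u^D)\le Ch$, then $\sum_{k=0}^Dn\mathbb E_0\phi(f_k)\le Ch^2$.*

*Proof.* A superscript $k$ refers to the parameter $u^k$ in the coupling of Section 3.1.

(a) By Lemma 1(a) and (5), it suffices to prove
$$\mathbb P_{u^k}(G\ge y)\le C\,\mathbb P_u(G\ge y)+n^{-10},\qquad0<y\le L.$$
On $\mathcal T_{u^k}\cap\{G^k\ge y\}$, let $m$ be the first index with $G_m^k\ge y$. Applying (7) at $m-1$ gives $N_*(m)\le CM_*$. If $N_*(m)=0$, then $G^0\ge y$. Otherwise, for small $c_0$,
$$m\le C_0L,\qquad N_*(m)\ge1,\qquad G^0_m\ge y-u_*/2,\qquad t^0_m\le T(1+1/L).$$
The last inequality holds because the time spent in $*$ is $O(Le^{-u_*})$.

Compression by $1-2/L$ improves the last condition to $t^0_m\le T(1-1/L)$, at the cost of a constant factor in probability. Now insert one circuit of the cycle at the first visit to $*$, with all its exponentials at most 1. By the strong Markov property, this costs another constant factor. It adds at most $T/L$ to the time and at least $u_*-d\ge u_*/2$ to $G_m^0$. The resulting path has $G^0\ge y$.

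(b) By (6), the paths with $N_*\ge1$ contribute at most $Cns$ times the expectation of
$$\sum_m\sum_{k=0}^D1\{t_m^k\le T,\ N_*(m)\ge1,\ se^{G_m^k}\le e^{h+E_m}\}\min(1,se^{G_m^k}).$$
When $k$ increases by one, $G_m^k$ increases by at least one and $t_m^k$ decreases. The inner sum is therefore at most
$$(h+E_m+3)\,1\{t_m^D\le T\}\min(1,se^{G_m^D}).$$
Here $E_m$ is independent of the last two factors. For every $y$, the expected number of $m\le|N^D|$ with $G_m^D\ge y$ is at most $C\,\mathbb P_{u^D}(G\ge y)$. This is because the expected number of jumps after the first such $m$ is bounded. The contribution is thus at most $ChH(s,u^D)\le Ch^2$.

The remaining paths are censored during their first visit to $*$, say at index $m$. On $\mathcal T_{u^k}$, this requires $aT<t_m\le T$ with $a=1-L^{-3}$. Put
$$F(t)=\mathbb E_{u^k}[\min(1,se^{G_m});\ m\le C_0L,\ t_m\le t].$$
Compression gives $F(aT)\ge a^{m_0}F(T)$, and Lemma 1(a) gives $nsF(T)\le Ch$. Each of the $O(L)$ values of $k$ therefore contributes $O(hL^{-2})$. ∎

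Fix $\epsilon>0$, small in terms of $d$, and put $\mathcal M=[L^{1-\epsilon},3L]^d$.

**Proposition 1.** *With high probability, $\ell(\theta)\le(d-1-\epsilon/4)\log L$ whenever $u\notin\mathcal M$. The same holds for $u$ in any prescribed family of at most $L^{d-3/2}$ unit lattice cubes meeting $\mathcal M$.*

*Proof.* Put $x=(d-1-\epsilon/4)\log L$ and $h=L^\eta$, where $\eta$ is small compared with $\epsilon$. By Lemma 5 we may assume $\mathcal D\le h$. By (10), the probability that $\ell>x$ in a given block is at most $L^{C\eta}e^{-x}\mathsf N$. We show that a loop state $*$ improves this to
$$L^{C\eta}e^{-x}\mathsf N\min(1,M_*^2/L).\tag{12}$$

There is nothing to prove unless $c_0U_*/M_*\ge1$. In that case choose a power of two $D\asymp U_*/M_*=L/M_*^2$ as in Lemma 6. Arrange the boxes in stacks of height $D$ in direction $e_*$. By Lemma 6(a), the patches over a stack can be taken to be translates of those over its lowest box. For fixed $\vartheta$, translation changes $u$ to $u^k$ and leaves $s$ and $v$ unchanged.

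First consider the event that $\ell^\circ>x-3$ somewhere. Lowering $u_*$ to $U_*$ leaves $\ell^\circ$ unchanged and keeps $\mathcal D\le Ch$, by Lemma 1(a). Only $C\mathsf N/U_*$ patches are needed for that layer, so (10) gives the bound (12) for this event.

Next fix $\theta$ in the $k$th translate of a patch, and consider the event $\{\ell>x-1,\ \ell^\circ\le x-2\}$. Except with probability $Che^{-h}$, no observation has $sr_{u^k}>e^h$. Then $g\le g'$ at all observations, where
$$g'=g^\circ+f_k-r_v\mathbb E_0f_k$$
is a density ratio. Let $\ell'$ and $\mathbb P'$ be its log-likelihood and sample law. A change of measure gives
$$\mathbb P(\ell'>x-1,\ \ell'-\ell^\circ>1)\le e^{1-x}\,\mathbb P'(\ell'-\ell^\circ>1)\le Ce^{-x}n\sum_z\mathbb E_0(\sqrt{g'}-\sqrt{g^\circ})^2.$$
The last step uses the subadditivity of squared Hellinger distance, and the inequality $(\sqrt a-\sqrt b)^2\ge ca$ for $a\ge eb$.

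We have $g^\circ\ge1/2$ when $|N|\le n^{1/4}$, and $(\mathbb E_0f_k)^2\le C\,\mathbb E_0\phi(f_k)$. So, up to a negligible term, the bound is at most $Ce^{-x}n\sum_z\mathbb E_0\phi(f_k)$. By Lemma 6(b), its sum over the $D$ translates is at most $Ch^2e^{-x}$. Integrating as in (10), over $\mathsf N/D$ stacks of patches, proves (12).

If there are loop states, choose $*$ to minimise $M_*$ among them. The bound for the block is $L^{C\eta}e^{-x}L^{d-1}\Phi$, where
$$\Phi=\min(L,M_*^2)\prod_jM_j^{-1/2}.$$
If there is no loop state, the minimum is replaced by $L$. Every slow state contributes a factor $L^{-1/2+o(1)}$ to the product. For a block containing a point outside $\mathcal M$ there are four cases.

- **No slow state.** All $d\ge5$ states are loop states, so $\Phi\le C(\max_jM_j)^{-1/2}\le CL^{-\epsilon/2}$.
- **One slow state.** There are at least three loop states, since otherwise two states would meet every cycle. As $\min(L,M_*^2)\le L^{1/4}M_*^{3/2}$, we get $\Phi\le L^{-1/4+o(1)}$.
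- **Two slow states.** There are at least two loop states. As $\min(L,M_*^2)\le L^{1/2}M_*$, we get $\Phi\le L^{-1/2+o(1)}$.
- **Three or more slow states.** Directly, $\Phi\le L^{-1/2+o(1)}$.

The sum over blocks is at most $L^{C\eta-\epsilon/4+o(1)}\to0$. For the last assertion, each cube needs at most $CL^{d\epsilon/2}$ patches, so (10) suffices. ∎

## 4. Exact asymptotics

From now on, $x=(d-1)\log L+y$ with $y$ fixed, $t=e^x$ and $W=L^{2\epsilon}$.

### 4.1 Reduction to paths of one type

Let $\mathcal C$ be a unit lattice cube meeting $\mathcal M$, with lower corner $u^0$. Call $\nu\in\mathbb N_0^d$ *low* if $u\cdot\nu<L-W$ throughout $\mathcal C$, *high* if $u\cdot\nu>L+W$ throughout $\mathcal C$, and *critical* otherwise. Low and critical vectors have $|\nu|\le2L^\epsilon$.

An observation has *type* $\nu$ if it is absorbed by time $T$ with $N=\nu$. Let $\mathcal I$ be the set of observations of critical type, and let $z_i$ be the initial state of $X_i$. Define
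$$Q_z=P_z(V\text{ is not low}),\qquad w_i(u)=\frac{r_u(X_i)}{n\alpha_{0z_i}Q_{z_i}},$$
$$\mathcal L_{\mathcal C}(\tau,u)=e^{-|\tau|}\prod_{i\in\mathcal I}\{1+\tau_{z_i}w_i(u)\},\qquad \mathcal L^*_{\mathcal C}=\sup_{\tau\ge0,\,u\in\mathcal C}\mathcal L_{\mathcal C}(\tau,u).$$

**Lemma 7.** *With high probability, every $\theta$ with $u\in\mathcal M$ and $\ell\ge0$ satisfies*
$$|v|\le Ln^{-1/2},\qquad\max_zns_z\le\exp(CL^\epsilon).\tag{13}$$
*Moreover, uniformly over cubes and over parameters satisfying (13) with $u\in\mathcal C$,*
$$\log\mathcal L_{\mathcal C}(\tau^-,u)-o_p(1)\le\ell(v,s,u)-\ell(v,0,0)\le\log\mathcal L_{\mathcal C}(\tau^+,u)+o_p(1),$$
*where $\tau_z^\pm=(1\pm n^{-1/3})n\alpha_{0z}s_zQ_z$.*

*Proof.* For these values of $u$, we have $N=V$ on $\mathcal T_u$. The event $V_1\ge(C_0+1)L^\epsilon$ has probability at least $\exp(-CL^\epsilon)$. By (7), the same bound holds for $\{G\ge L\}$ when $u\in\mathcal M$. Lemmas 1(a) and 5 give (13).

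With high probability, all observations have $|N|\le C_0L$. Then $(1-s_z)r_v=1+o(n^{-1/3})$ at all observations. The number of paths starting at $z$ is $n\alpha_{0z}+O_p(\sqrt n)$. Up to $o_p(1)$, the difference $\ell(v,s,u)-\ell(v,0,0)$ therefore lies between the values of
$$\sum_i\log\{1+s'_{z_i}r_u(X_i)\}-n\sum_z\alpha_{0z}s'_z$$
at $s'=(1\pm n^{-1/3})s$.

Consider the observations for which $N$ is low. The average
$$\frac1n\sum_ir_u(X_i)1\{z_i=z,\ N(X_i)\text{ is low}\}$$
has mean $\alpha_{0z}(1-Q_z)+O(n^{-10})$, and each observation contributes at most $e^{B-W}$. By Bernstein's inequality, it deviates by more than $e^{-W/3}$ with probability at most $2\exp(-ce^{W/3})$. A grid of polynomial size, with the brackets of Lemma 5, makes this uniform in $u$ and $\mathcal C$. By (13), these observations contribute $n\sum_z\alpha_{0z}s_z'(1-Q_z)+o(1)$ to the sum of logarithms.

Terms with $r_u(X_i)<n^{-2}$ are negligible in total. Any other term has $S_j\le L^3e^{-u_j^0}$ for all $j$, so its path is absorbed. The expected number of such observations of high type is at most
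$$n\max_{\nu\text{ high}}L^{3|\nu|}e^{-u^0\cdot\nu}\le e^{-W/2}.$$
With high probability there are none in any cube. Only the observations in $\mathcal I$ remain. ∎

Two distinct critical vectors are linearly independent, because otherwise their values of $u\cdot\nu$ would differ by at least $\min_ju_j\gg W$. So at most $L^{d-2+C\epsilon}$ cubes have two critical vectors, and Proposition 1 disposes of them. If there is no critical vector, then $\mathcal L_{\mathcal C}^*=1$.

Suppose there is exactly one critical vector $\nu$. Let $\rho<1$ be the largest one-step absorption probability. Since the transient states communicate,
$$Q_z\ge P_z(V\ge\nu)\ge e^{-C|\nu|},\qquad q:=\max_z\frac{P_z(V=\nu)}{Q_z}\le\rho.\tag{14}$$
The same bounds hold for $Q_z(\omega,\nu)$ and $q_z(\omega,\nu)$.

For $I\subset\mathcal I$, let $k_z$ count its members starting at $z$. Expanding the product and maximising each term gives
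$$\mathcal L_{\mathcal C}^*\le1+\sum_{I\ne\emptyset}R_{I,\mathcal C},\qquad R_{I,\mathcal C}=\prod_z(k_z/e)^{k_z}\sup_{u\in\mathcal C}\prod_{i\in I}w_i(u).\tag{15}$$

Given their jump chains, $k$ uncensored paths with $V=\nu$ have independent gamma totals $\sum_iS_{ij}$, with shapes $k\nu_j$. We use the following integral, of the kind introduced by Shtarkov (1987):
$$\int_0^\infty\sup_{a\le u\le a+1}e^{mu-e^uS}\,\frac{S^{m-1}}{\Gamma(m)}\,dS=1+m\kappa(m).$$
It is computed by splitting at $S=me^{-a-1}$ and $S=me^{-a}$. Since $m\kappa(m)\le\sqrt{m/2\pi}$, it gives
$$\mathbb E\sum_{|I|=k}R_{I,\mathcal C}\le\sum_{|\mathbf k|=k}q^k\prod_z\kappa(k_z)\prod_j\{1+k\nu_j\kappa(k\nu_j)\}\le Ck^{2d}|\nu|^{d/2}q^k.\tag{16}$$
In particular, $\mathbb E\mathcal L^*_{\mathcal C}\le C|\nu|^{d/2}$.

If $\nu$ has a zero coordinate, then $\mathcal L_{\mathcal C}^*$ depends only on $\nu$, the $Q_z$, and the projection of $\mathcal C$ on the support of $\nu$. The $Q_z$ are determined by the position of the upper corner of $\mathcal C$ relative to $L^{C\epsilon}$ hyperplanes. So there are at most $L^{d-2+C\epsilon}$ distinct variables of this kind. By Markov's inequality, with high probability none exceeds $t$.

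It remains to treat the *good* cubes: those with exactly one critical vector $\nu$, where $\nu\ge\mathbf 1$.

### 4.2 The Poisson process of clusters

**Lemma 8.** *For every $z$,*
$$\sum_{\nu\ge\mathbf 1}|\nu|^{d/2+1}\int_{\mathbb S}q_z(\omega,\nu)(\omega\cdot\nu)^{-d}\,d\omega<\infty.$$
*Consequently $0<K<\infty$.*

*Proof.* Fix $\omega\in\mathbb S$ and put $F(m)=P_z(\omega\cdot V\ge m)$. From any transient state, the chain visits every transient state again with probability at least $c$. Hence $F(m+1)\ge cF(m)$.

The sum of $q_z(\omega,\nu)$ over the shell $m\le\omega\cdot\nu<m+1$ is therefore at most $1/c$. Within the shell, the terms with $|\nu|>C'm$ contribute at most $c^{-m-1}$ times the expectation of $|V|^d1\{|V|>C'm\}$. This is $O(e^{-m})$ for large $C'$.

Thus shell $m\ge1$ contributes $O(m^{1-d/2})$, uniformly in $\omega$. This is summable because $d\ge5$. The sum over $\mathbf k$ in (4) converges geometrically by (14). Positivity holds because some route visits every transient state. ∎

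**Definition (Cluster).** A *cluster* is a set $I$ of $k\ge1$ observations with a common type $\nu\ge\mathbf 1$, for which all the fitted values $\hat u_j=\log(k\nu_j/\sum_{i\in I}S_{ij})$ are positive. Its *weight* is
$$R_I=\prod_z\Big\{\frac{k_z}{en\alpha_{0z}Q_z(\hat u,\nu)}\Big\}^{k_z}\prod_{i\in I}r_{\hat u}(X_i).$$

Let $\mathcal N_J(t)$ count the clusters with $k+|\nu|\le J$ and $R_I>t$. Let $K_J$ be the corresponding partial sum of (4).

**Lemma 9.** *For fixed $J$, $\mathcal N_J(t)$ converges in law to a Poisson variable with mean $K_Je^{-y}$. With high probability, every cluster counted has $\hat u$ in a good cube with critical vector $\nu$ and $Q_z=Q_z(\hat u,\nu)$.*

*Proof.* Fix $\mathbf k$ and $\nu$, so that $R_I=R(\hat u)$ is a function of $\hat u$. By the gamma densities used above, the expected number of clusters with $\hat u\in du$ is
$$\frac1{R(u)}\prod_z\kappa(k_z)q_z(u,\nu)^{k_z}\prod_jk\nu_j\kappa(k\nu_j)\,du,$$
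multiplied by two factors which are at most 1. They are $n(n-1)\cdots(n-k+1)/n^k$ and the conditional probability that all $k$ paths are absorbed by time $T$.

Write $u=b\omega$, so that $du=b^{d-1}db\,d\omega$. For fixed $\omega$, both factors tend to 1 as $n,b\to\infty$. Also
$$\log R(u)=k(b\,\omega\cdot\nu-L)+c(\omega)+k\sum_j\nu_je^{-b\omega_j},$$
where $c(\omega)$ is bounded. The threshold $R=t$ is thus crossed at $b\sim L/(\omega\cdot\nu)$, and
$$\int_0^\infty\frac{1\{R>t\}}R\,b^{d-1}db\longrightarrow\frac{e^{-y}}{k(\omega\cdot\nu)^d}.$$
These integrals are bounded uniformly in $\omega$, since $\omega\cdot\nu\ge1$. Dominated convergence gives $\mathbb E\mathcal N_J(t)\to K_Je^{-y}$. It also gives the last assertion of the lemma, because almost every $\omega$ avoids all the hyperplanes $\omega\cdot(\nu'-\nu)=0$ with $\nu'\ne\nu$.

Now restrict the count to clusters with $R_I\le At$ and $S_{ij}\le AS_{i'j}$ for all $i,i'\in I$ and all $j$. Given $\hat u$, the uncensored proportions $S_{ij}/\sum_{i'}S_{i'j}$ are Dirichlet. So the expected number of clusters removed tends to zero as $A\to\infty$, uniformly in $n$.

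Every member of a remaining cluster satisfies $\prod_jS_{ij}^{\nu_j}\asymp n^{-1}t^{-1/k}$. Two overlapping remaining clusters therefore have the same $\nu$ and, for large $n$, the same $k$. Given one of them, each further observation has comparable values of $S$ with probability $O(n^{-1}t^{-1/k})$. Hence the expected number of distinct overlapping pairs tends to zero. The sum of the products of the marginal probabilities, over overlapping index sets, is $O(1/n)$.

Each indicator is independent of all those with disjoint index sets. By Theorem 1 of Arratia et al. (1989), the total variation distance to the Poisson law of the same mean is then at most a constant times the sum of these two quantities. Let $n\to\infty$ and then $A\to\infty$. ∎

### 4.3 One cluster accounts for the maximum

**Lemma 10.** *For every $\delta>0$,*
$$\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb P\Big\{\max_{\mathcal C\text{ good}}\mathcal L_{\mathcal C}^*>t,\ \mathcal N_J(te^{-\delta})=0\Big\}=0.$$

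*Proof.* We weight by the terms of (15), in the spirit of Siegmund and Yakir (2000). The probability is at most
$$2\sum_{\mathcal C}\mathbb E\sum_{I\ne\emptyset}\min(1,R_{I,\mathcal C}/t)\,1\{\mathcal L^*_{\mathcal C}>t,\ \mathcal N_J(te^{-\delta})=0\}.\tag{17}$$
By (16), the terms with $k=|I|>L^\epsilon$ contribute $o(1)$. For the others put
$$\xi=u^0\cdot\nu-L,\qquad\Delta=\xi-x/k,\qquad D=C_2\max(J,k+|\nu|),$$
with $C_2$ large. For a given $\nu$, at most $CL^{d-1}$ cubes have $\xi$ in any unit interval. By (14) and the gamma Laplace transform, for $u\in\mathcal C$,
$$w_i(u)\le\bar w_i:=\exp\Big(\xi+C|\nu|-\sum_je^{u_j^0}S_{ij}\Big),\qquad \mathbb E\sum_{i\in\mathcal I}\bar w_i^{1/2}\le e^{-\xi/2+C|\nu|}.\tag{18}$$

*Case 1: $\Delta\ge D$.* Use $\min(1,a)\le\sqrt a$ and $R_{I,\mathcal C}\le k^k\prod_{i\in I}\bar w_i$. By (18), a given cube and a given $k$ contribute at most
$$2t^{-1/2}\frac{k^{k/2}}{k!}e^{k(-\xi/2+C|\nu|)}\le2t^{-1}e^{-\Delta/4}.$$

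*Case 2: $\Delta\le-D$.* Define $\mathcal L'$ like $\mathcal L_{\mathcal C}^*$, but omit the observations in $I$ and replace $e^{-|\tau|}$ by $e^{-\sqrt\rho|\tau|}$. It is independent of the observations in $I$. By (16), with $q$ replaced by $q/\sqrt\rho$, its mean is at most $C|\nu|^{d/2}$. Furthermore,
$$\frac{\mathcal L_{\mathcal C}^*}{\mathcal L'}\le\sup_{a\ge0}e^{-(1-\sqrt\rho)a}(1+ae^{\xi+C|\nu|})^k\le(1+ke^{\xi+C'|\nu|})^k\le e+te^{\Delta/2}.$$
The last step uses $(1+b)^k\le e+\{(k+1)b\}^k$.

Apply Markov's inequality conditionally on the observations in $I$, and then (16). The contribution is at most
$$Ct^{-1}k^{2d}|\nu|^d\rho^k(t^{-1}+e^{\Delta/2})\le L^{C\epsilon}t^{-2}+Ct^{-1}e^{\Delta/4}.$$
Summed over cubes, Cases 1 and 2 contribute at most $C\sum_{k,\nu}e^{-D/4}+o(1)$. This series tends to zero as $J\to\infty$.

*Case 3: $|\Delta|<D$ and $k+|\nu|>J$.* Throughout such a cube $|u\cdot\nu-L|<W$, so $Q_z=Q_z(u,\nu)$. For given $k$ and $\nu$, the sum of $q$ over these cubes is at most
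$$\sum_z\int_{u>0}1\{|u\cdot\nu-L-x/k|\le2D\}\,q_z(u,\nu)\,du\le CDL^{d-1}\sum_z\int_{\mathbb S}\frac{q_z(\omega,\nu)}{(\omega\cdot\nu)^d}\,d\omega.$$
Use (16), with $q^k\le q\rho^{k-1}$. The total contribution is bounded by the tail $k+|\nu|>J$ of a series which converges by Lemma 8.

*Case 4: $|\Delta|<D$ and $k+|\nu|\le J$.* For fixed $J$ there are $O(t)$ such cubes, and $\xi\ge c\log L$ on them. It suffices to show that each contributes $o(1/t)$, uniformly.

Let $A_n=\sqrt{\log L}$. Call $I$ *regular* if $e^{u_j^0}S_{ij}\in[1/A_n,A_n]$ for all $i\in I$ and all $j$. We have $R_{I,\mathcal C}\le C\prod_{i\in I}\bar w_i$. Under the weight $n\bar w_i$, the variables $e^{u_j^0}S_{ij}$ have joint density at most a constant times a product of fixed gamma densities. So the expected sum of $R_{I,\mathcal C}$ over irregular $I$ is $o(1)$.

If $I$ is regular, then $\min_{i\in I,\,u\in\mathcal C}w_i(u)\to\infty$. By (18), independently of the observations in $I$, we have $\sum_{i\in\mathcal I\setminus I}\bar w_i\le e^{-\xi/2}$ except with probability $o(1)$. The exception contributes $o(1/t)$ by (16). Outside it,
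$$\mathcal L_{\mathcal C}^*\le\sup_{\tau,u}e^{-(1-o(1))|\tau|}\prod_{i\in I}\{\tau_{z_i}+o(1)\}w_i(u)=(1+o(1))R_{I,\mathcal C}.$$

Finally, $|\hat u-u^0|=O(\log A_n)$. This is too small a change to move a low or high vector past $\nu$, so $Q_z(\hat u,\nu)=Q_z$. Thus $I$ is a cluster and $R_{I,\mathcal C}\le R_I$. The indicator in (17) then vanishes for large $n$. ∎

### 4.4 Proofs of the main results

*Proof of Theorem 1.* The second term in (3) is at least $\max\{0,\ell(v,0,0)\}$ for every $v$. Proposition 1, the reductions of Section 4.1, and Lemmas 9 and 10 therefore give
$$\limsup_n\mathbb P(\Lambda_n^c>x)\le1-\exp(-Ke^{-y}).$$

Conversely, take a cluster counted in Lemma 9. Choose $u=\hat u$ and $s_z=k_z/(n\alpha_{0z}Q_z)$. Let $v$ be the one-component maximum likelihood estimate, which is $O_p(n^{-1/2})$. Lemma 7 gives $\Lambda_n^c\ge\log R_I-o_p(1)$. Letting $J\to\infty$ gives the matching lower bound.

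For the simple null hypothesis, we maximise
$$\sum_i\log(a_{z_i}/\alpha_{0z_i})+\ell(0,s,u),\qquad a=(1-p)\alpha_0+p\alpha.$$
The first sum is at most $O_p(1)$, uniformly. It is $o_p(1)$ under (13), because $p\le\max_zs_z$. Every $s\in[0,1)^d$ is attained, by taking $a_z\propto\alpha_{0z}/(1-s_z)$. The same argument therefore applies with $v=0$. ∎

*Proof of Theorem 2.* For fixed $J$, the mixtures used in the lower bound have $p=O(1/n)$. Hence the centred $\Lambda_n[0,a_n/n]$ has the same limit law as the centred $\Lambda_n$. Since it is never larger, the difference tends to zero in probability.

If $n^{-b}\le p\le1-n^{-b}$, then $\max_zs_z\ge n^{-b}$ under either labelling, which violates (13). Part (b) follows from Lemma 7 and Proposition 1. ∎

*Proof of the Corollary.* The estimates above are uniform over compact sets of null parameters with a fixed transition graph. In Lemma 5, this is because their densities are uniformly comparable on the fixed set of paths used there. The series (4) converges uniformly on such sets, so $K$ is continuous. Theorem 1 therefore holds along convergent sequences of these parameters.

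The one-component estimates converge almost surely, and $\hat\gamma$ eventually has the same graph as $\gamma_0$. Both assertions follow from the continuity of the limit law. ∎

## 5. Frydman's test revisited

A limit theorem on the scale $\log\log n$ cannot decide a question about 848 observations. The following bound holds for every chain with $d$ non-absorbing states, and allows a different fixed window for each path. Let $\mathsf M$ be the total number of observed transitions.

**Theorem 3.** *For all $n$ and $x$, all integers $m\ge1$, and $0<\delta<1$,*
$$\mathbb P(\Lambda_n^c\ge x,\ \mathsf M\le m)\le\delta+(2/e)^m+Ae^{-x},$$
*where*
$$A=e\,2^d\Big(1+\frac nd\Big)^{d/2}\Big(1+\frac m{4\pi d}\Big)^d\Big(2+\log\frac{2m(n+m)}\delta\Big)^{2d}.$$

*Proof.* Put $a=-\log(2m)$ and $b=\log\{(n+m)/\delta\}$, and work on the event $\mathsf M\le m$.

List the sojourns path by path. At most $n+m$ are begun, and their standardised uncensored lengths are independent standard exponentials. Except with probability $\delta$, all exceed $e^{-b}$.

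Let $\Sigma=\sum_{i,j}S_{ij}$. Taking $e^{u_j}=1/2$ in (1) gives $\mathbb E\,2^{-\mathsf M}e^{\Sigma/2}=1$. Hence $\Sigma\le2m$ except with probability $(2/e)^m$.

Expand $e^\ell$ as a sum over allocations of the paths to the two components. Each term has $d$ factors $s_z^k(1-s_z)^{n_z-k}$, where $n_z$ counts the paths starting at $z$. It also has $2d$ factors of the form
$$\psi(u)=\exp\{\mu u-(e^u-1)\sigma\}.$$
The numbers $\mu$ sum to at most $m$, the numbers $\sigma$ sum to at most $2m$, and $\sigma\ge\mu e^{-b}$.

For $n_z\ge1$, the supremum of a factor of the first kind is at most $2\sqrt{n_z}$ times its mean under the Beta$(\frac12,\frac12)$ law. This is the Krichevsky–Trofimov bound; see Willems et al. (1995, Lemma 1).

For a factor of the second kind, $\sup_{\mathbb R}\psi\le\exp(e^a\sigma)\sup_{[a,b]}\psi$, and
$$\sup_{[a,b]}\psi\le\psi(a)+\psi(b)+\mu\kappa(\mu)\int_a^b\psi.$$
This is clear if the maximum is at an endpoint. Otherwise the mode $\hat u$ is interior and $\psi(\hat u)=\mu\kappa(\mu)\int_{\mathbb R}\psi$. By log-concavity, the fraction of this integral outside $[a,b]$ is at most $\max\{\psi(a),\psi(b)\}/\psi(\hat u)$, which gives the inequality.

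Let $\varpi$ be the probability law proportional to Lebesgue measure on $[a,b]$ plus unit masses at $a$ and $b$. Then
$$\sup_{[a,b]}\psi\le(2+b-a)\Big(1+\frac\mu{2\pi}\Big)^{1/2}\int\psi\,d\varpi.$$
Multiply these bounds, apply the arithmetic–geometric mean inequality, and sum over allocations. We obtain $\exp\Lambda_n^c\le\sup e^\ell\le A\int e^\ell\,d\Pi$, for a fixed product probability law $\Pi$ on $\theta$. The integral has mean one, so Markov's inequality completes the proof. ∎

For the bond data take $n=848$ and $d=8$; the bound increases with $d$, so this also covers seven transient states. Read 276.96 as $2\Lambda_n^c$, which is the less favourable interpretation, so that $x=138.48$. With $m=25n$ and $\delta=10^{-6}$ we have $\log A<125.7$. Thus, for all null parameter values,
$$\mathbb P\big(2\Lambda_n^c\ge276.96,\ \mathsf M\le25n\big)<4\times10^{-6}.$$

A bootstrap tail probability of 0.528 would require more than half of the simulated samples to average over 25 rating changes per issuer. We have not examined the data or the simulation code. Unless the ratings change that often, however, the value reported by Fitzpatrick and Stewart (2021) cannot be the tail probability of this statistic, and Frydman's rejection of a single chain stands. Their objection to the chi-squared calibration remains valid.

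## 6. Concluding remarks

For richly cyclic chains, the number of states changes the coefficient of $\log\log n$ but not the order of divergence. A penalty $c\log\log n$ on the log-likelihood selects the true single chain with probability tending to one exactly when $c>d-1$. The spurious component found by an unpenalised fit describes, asymptotically, a bounded number of individuals who pass through every transient state almost instantly.

Some condition on the graph is necessary, since the coefficient is 1 when $d=1$. We do not claim that ours is the weakest. Theorem 1 does not cover chains with $d\le4$, chains in which two states meet every cycle, reducible transient classes, or chains without absorption. Its error terms also decay very slowly, so at moderate sample sizes we recommend the parametric bootstrap, with Theorem 3 as a check on the computation.
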